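\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\HOME}{\textit{HOME}-3}

\title{HOME-3 Revisited: Counterexamples and a Short Proof of a Corrected Bound for Convex and Smooth Nonconvex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \HOME{} optimizer modifies Adam by subtracting an average of cubed gradients from the momentum. Its main theorem asserts a convergence bound of $O(1/T^{5/6})$ for every convex objective. We show that this theorem is false, so it has no proof at full strength. On a one-dimensional Huber function, with the recommended parameters, the quantity in the theorem grows linearly in $T$. A second example shows that the bound can fail even when the iterates are bounded, the gradients are smaller than one, and the last iterate is an exact minimizer. We then give a short, self-contained proof of a corrected theorem. If the objective is smooth and convex with a minimizer, its partial derivatives are uniformly below one in magnitude on the initial sublevel set, and the learning rate is small, then constant and linearly decaying schedules achieve $O(1/T)$. The smooth nonconvex claim is refuted and corrected by the same arguments.
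\end{abstract}

\section{Introduction}

Adaptive optimizers such as Adam \citep{kingma} build each step from moving averages of the gradient and its square. \citet{home} add an average of its cube and call the resulting method \HOME. Their main result, Theorem~4.1 of that paper, states that for every differentiable convex $f$,
\begin{equation}\label{claim}
E_T:=\frac1T\left|\sum_{t=1}^T\bigl(f(x_t)-f(x_T)\bigr)\right|=O(1/T^{5/6}).
\end{equation}

There is a simple obstruction. Where the gradient is a constant $g$, the method moves in the direction $-g(1-g^2)$, which points uphill if $|g|>1$. Hence \eqref{claim} cannot be proved as stated. In this work we disprove it, and then prove a stronger rate under additional hypotheses. The proofs use only elementary inequalities, and no convergence theorem is imported.

\medskip
\noindent\textbf{Contributions}: The results fall into three groups.

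\textit{The Stated Convex Bound Is False} (\textbf{Theorems}~\ref{ascent} and~\ref{cycle}): A direct calculation gives $E_T=\Theta(T)$ for the recommended parameters. Requiring bounded iterates and a stationary final point does not restore the bound.

\textit{A Corrected Convex Bound Has a Short Proof} (\textbf{Theorem}~\ref{convex}): For smooth convex objectives with a minimizer, small gradients and small steps, one energy inequality and one telescoping sum give $E_T=O(1/T)$. The same rate holds for the average and final optimality gaps. Bounded iterates are not assumed.

\textit{The Smooth Nonconvex Bound Needs the Same Correction} (\textbf{Theorem}~\ref{nonconvex}): The first example refutes it, and the energy inequality supplies a replacement.

\medskip
\noindent\textbf{Related Work}: We know of no other proof, and no earlier refutation, of \eqref{claim}. For online Adam, \citet{reddi} and \citet{heilman} obtain nonconvergence from periodic gradients. Our second example borrows their idea of computing the drift over one period, and realizes the gradients with a single convex function. For deterministic Adam, \citet{bock} find limit cycles on quadratics, and \citet{toint} builds a divergent example by prescribing the gradients first, as we do. \citet{jiang} report divergence caused by odd moments in a different variant of Adam.

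The closest precedent for our energy inequality is the Lyapunov analysis of Adam with bounded steps by \citet{barakat}. For the heavy-ball method on smooth convex problems, $O(1/T)$ rates are due to \citet{ghadimi} for averaged iterates and to \citet{sun} for the last iterate. Our treatment of old gradients as inexact current ones follows \citet{devolder}, and the distance estimate is a standard quasi-Fej\'er argument.

\section{Preliminaries: Definitions and Assumptions}

\subsection{Problem Setup}

We minimize a differentiable function $f:\R^D\to\R$ and write $f^*=\inf f$. A run consists of points $x_1,\dots,x_T$, with $T\ge2$, gradients $g_t=\nabla f(x_t)$ and steps $u_t=x_{t+1}-x_t$. The learning rates $\alpha_1,\dots,\alpha_{T-1}$ are positive and may depend on $T$. As in \citet{home}, we fix
\[
0<\beta_1<\beta_3<\beta_2<1,\qquad \epsilon>0 .
\]
Products, quotients and powers of vectors are taken coordinatewise, and $\|\cdot\|$ is the Euclidean norm.

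\subsection{Definitions}

\begin{definition}\label{schedules}
(Schedules) For $a>0$, the \emph{constant} schedule is $\alpha_t=a$, and the \emph{linear} schedule is $\alpha_t=a(1-t/T)$.
\end{definition}

\begin{definition}\label{memory}
(Memory Radius) The distance from $x_t$ to its recent past is measured by
\[
r_t=\Bigl(\sum_{s=1}^t\beta_3^{t-s}\|x_t-x_s\|^2\Bigr)^{1/2}.
\]
\end{definition}

\subsection{Assumptions}

The first assumption is the hypothesis of \eqref{claim}. The others enter the corrected theorems.

\begin{assumption}\label{aconvex}
(Convexity) $f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle$ for all $x,y\in\R^D$.
\end{assumption}

\begin{assumption}\label{asmooth}
(Smoothness) $f^*>-\infty$, and $\nabla f$ is $L$-Lipschitz for some $L>0$. In particular, $f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac L2\|y-x\|^2$ for all $x,y$.
\end{assumption}

\begin{assumption}\label{agrad}
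(Small Gradients) There is $G<1$ such that $\|\nabla f(x)\|_\infty\le G$ whenever $f(x)\le f(x_1)$.
\end{assumption}

\begin{assumption}\label{astep}
(Small Steps) With $\rho=\sqrt{\beta_3}$ and $K=4L/(1-G^2)$,
\[
\alpha_{T-1}\le\dots\le\alpha_1\le\bar\alpha:=\frac{\epsilon(1-\rho)^3}{4K}.
\]
\end{assumption}

\section{Method: \HOME{} as Three Weighted Averages}

\HOME{} keeps exponential moving averages of $g_t$, $g_t^2$ and $g_t^3$, with decay factors $\beta_1$, $\beta_2$ and $\beta_3$. Each starts at zero and is divided by $1-\beta_i^t$ to correct its bias. Unrolling the recursions gives
\begin{equation}\label{averages}
\hat M_t=\sum_{s=1}^t\lambda^{(1)}_{t,s}g_s,\qquad
\hat V_t=\sum_{s=1}^t\lambda^{(2)}_{t,s}g_s^2,\qquad
\hat S_t=\sum_{s=1}^t\lambda^{(3)}_{t,s}g_s^3,
\end{equation}
where
\begin{equation}\label{weights}
\lambda^{(i)}_{t,s}=\frac{(1-\beta_i)\beta_i^{t-s}}{1-\beta_i^t},\qquad
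0<\lambda^{(i)}_{t,s}\le\beta_i^{t-s},\qquad
\sum_{s=1}^t\lambda^{(i)}_{t,s}=1 .
\end{equation}
The update is
\begin{equation}\label{update}
x_{t+1}=x_t-\alpha_t\,\frac{\hat M_t-\hat S_t}{\sqrt{\hat V_t}+\epsilon}.
\end{equation}
The recommended parameters are $(\beta_1,\beta_2,\beta_3)=(0.9,0.999,0.99)$ and $\epsilon=10^{-8}$, with the linear schedule and $a=10^{-3}$. The original proof is written with a constant learning rate.

\citet{home} also permute the coordinates at random, but reserve this for nonsmooth nonconvex problems, so we omit it. Our counterexamples have $D=1$, where a permutation changes nothing.

\section{Theoretical Analyses}

Section~4.1 treats convex objectives, and Section~4.2 treats smooth objectives that need not be convex. All proofs are in Appendix~A.

\subsection{Convex Case}

We begin with the counterexample to \eqref{claim}.

\begin{theorem}\label{ascent}
(Large Gradients Cause Ascent) Let $c>1$, $x_1=1$, and
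\[
f(x)=\begin{cases}cx^2/2,&|x|\le1,\\ c\,(|x|-1/2),&|x|\ge1.\end{cases}
\]
This function satisfies \textbf{Assumptions}~\ref{aconvex} and~\ref{asmooth}. With $\kappa=c^2(c^2-1)/(c+\epsilon)>0$, every choice of learning rates gives
\[
f(x_T)-f(x_1)=\kappa\sum_{t<T}\alpha_t,\qquad
E_T=\frac\kappa T\sum_{t<T}t\,\alpha_t .
\]
Thus $E_T=\kappa a(T-1)/2$ for the constant schedule, and $E_T=\kappa a(T^2-1)/(6T)$ for the linear schedule.
\end{theorem}

Definition~2.6 of \citet{home} calls $x_T$ a stationary point. If this means that $f(x_T)$ in \eqref{claim} should be replaced by $f^*$, the same example applies, since $f(x_t)-f^*\ge c/2$ for all $t$. If stationarity of the last iterate is instead a hypothesis, the next example applies.

\begin{theorem}\label{cycle}
(A Stationary Last Iterate Is Not Enough) For every constant learning rate $a>0$, there are an integer $n\ge2$, a point $x_1\in\R$, and a function $f:\R\to\R$ satisfying \textbf{Assumptions}~\ref{aconvex}--\ref{agrad}, such that the iterates are bounded, $x_T$ minimizes $f$ whenever $n$ divides $T$, and
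\[
\inf_{j\ge1}E_{jn}>0 .
\]
\end{theorem}

The original proof also invokes its Assumption~2.3, that a linear combination of powers of the gradients equals the same power of some $g$. Both examples satisfy this with $g=g_1$, since every gradient equals $g_1$ or $0$. The original statement further refers to a definition of plain gradient descent with an arbitrary step $a$. Read as a claim about that method, \eqref{claim} fails for $f(x)=3x^2/(2a)$ and $x_1=1$, where $x_{t+1}=-2x_t$.

The exponent $5/6$ arises in equations (A12)--(A15) of \citet{home}. There, an $O(\sqrt T)$ bound on a sum weighted by $g_t^3$ is turned into an $O(T^{1/6})$ bound on a sum weighted by $g_t$. This step is invalid: when all gradients equal $c$, the change of weights only divides a sum by $c^2$. For gradients smaller than one, that appendix claims the weaker rate $O(1/\sqrt T)$, which \textbf{Theorem}~\ref{cycle} also excludes.

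The corrected theorem rests on one lemma, which does not require convexity.

\begin{lemma}\label{energy}
(Energy Decreases) Under \textbf{Assumptions}~\ref{asmooth}--\ref{astep}, the energy
\[
H_t=f(x_t)-f^*+\frac{K}{1-\rho}\,r_t^2
\]
is nonincreasing, and
\begin{equation}\label{sums}
\sum_{t<T}\Bigl(\frac{\|u_t\|^2}{\alpha_t}+r_t^2+\alpha_t\|g_t\|^2\Bigr)\le C_0 ,
\end{equation}
where $C_0$ depends only on $L,G,\epsilon,\beta_3$ and $f(x_1)-f^*$.
\end{lemma}

\begin{theorem}\label{convex}
(Corrected Convex Bound) Let \textbf{Assumptions}~\ref{aconvex}--\ref{astep} hold, and let $f$ have a minimizer $x^*$. Then
\[
\max\Bigl\{E_T,\ \ \frac1T\sum_{t=1}^T\bigl(f(x_t)-f^*\bigr),\ \ f(x_T)-f^*\Bigr\}
\le\frac{C}{T\,\alpha_{\lceil T/2\rceil}},
\]
where $C$ depends only on $L,G,\epsilon,\beta_2,\beta_3$ and $\|x_1-x^*\|$. In particular, for the constant or linear schedule with $a\le\bar\alpha$, all three quantities are $O(1/T)$, and \eqref{claim} holds.
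\end{theorem}

The schedule $\alpha_t=aT^{-1/6}$ satisfies \textbf{Assumption}~\ref{astep} for any $a>0$ once $T$ is large. It therefore gives $O(1/T^{5/6})$ without knowledge of $L$ or $G$.

The examples explain the added hypotheses. The gradient threshold $1$ is exact: \textbf{Theorem}~\ref{ascent} covers every $c>1$ however small the steps, and at $c=1$ the iterates stay at the nonoptimal point $x_1$. By \textbf{Theorem}~\ref{cycle}, no constant learning rate works for all smooth convex functions with small gradients, so some restriction depending on $f$ is needed. For $f(x)=x/2$, which has no minimizer, the calculation of \textbf{Theorem}~\ref{ascent} again gives $E_T=\Theta(T)$ under both schedules.

We do not claim that $\bar\alpha$ is sharp. At the recommended $\beta_3$ and $\epsilon$ it is about $8\cdot10^{-17}(1-G^2)/L$, far below practical learning rates.

\subsection{Smooth Nonconvex Case}

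Theorem~4.2 of \citet{home}, in the form argued in their appendix, asserts that $|f(x_1)-f(x_T)|/T=O(1/T^{5/6})$. Its hypothesis is an upper bound on $f(y)-f(x)-\langle\nabla f(x),y-x\rangle$, printed with an unsquared norm. For the function in \textbf{Theorem}~\ref{ascent}, this expression is at most both $2c|y-x|$ and $c|y-x|^2/2$, so the hypothesis holds with either power. Yet $|f(x_1)-f(x_T)|/T\to\kappa a/2$ under the linear schedule. Adding a smooth bump on the negative axis makes the example nonconvex without changing the run. The following statement is a valid replacement.

\begin{theorem}\label{nonconvex}
(Corrected Nonconvex Bound) Under \textbf{Assumptions}~\ref{asmooth}--\ref{astep},
\[
0\le\frac{f(x_1)-f(x_T)}{T}\le\frac{f(x_1)-f^*}{T},
\qquad
\min_{t<T}\|g_t\|^2\le\frac{C_0}{\sum_{t<T}\alpha_t}.
\]
\end{theorem}

\section{Numerical Example}

Table~\ref{values} evaluates the formulas of \textbf{Theorem}~\ref{ascent}; no simulation is involved. The failure is already visible after one hundred iterations.

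\begin{table}[ht]
\centering
\caption{Rounded values for $c=2$ and the recommended parameters. Here $f(x_1)=1$ and $f^*=0$.}
\label{values}
\begin{tabular}{cccc}
\toprule
$T$ & $f(x_T)$ & $E_T$ & $T^{-5/6}$\\
\midrule
$10^2$ & $1.30$ & $0.100$ & $2.2\cdot10^{-2}$\\
$10^3$ & $4.00$ & $1.00$ & $3.2\cdot10^{-3}$\\
$10^4$ & $31.0$ & $10.0$ & $4.6\cdot10^{-4}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

The $O(1/T^{5/6})$ theorem for \HOME{} is false under convexity alone. For smooth convex objectives with a minimizer, small gradients and small steps, a short argument gives $O(1/T)$. The same argument applies to Adam, as noted at the end of Appendix~A, so this rate is not evidence of a benefit from the cubic term. We have not determined the largest admissible learning rate.

\newpage
\appendix
\section{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}

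\noindent\textit{\textbf{Proofs of Theorems}}:

\medskip
\noindent\textbf{Theorem~\ref{ascent}} (Large Gradients Cause Ascent)

\begin{proof}
If $x_1,\dots,x_t\ge1$, all gradients so far equal $c$. Then $(\hat M_t,\hat V_t,\hat S_t)=(c,c^2,c^3)$ by \eqref{weights}, so
\[
x_{t+1}=x_t+\alpha_t\,\frac{c^3-c}{c+\epsilon}>x_t .
\]
By induction this holds for all $t<T$, and $f(x_{t+1})-f(x_t)=\kappa\alpha_t$. Hence $f(x_T)-f(x_t)=\kappa\sum_{s=t}^{T-1}\alpha_s$. Summing over $t$ gives $TE_T=\kappa\sum_{s<T}s\alpha_s$. Finally, $\sum_{s<T}s=T(T-1)/2$ and $\sum_{s<T}s(1-s/T)=(T^2-1)/6$.
\end{proof}

\noindent\textbf{Theorem~\ref{cycle}} (A Stationary Last Iterate Is Not Enough)

\begin{proof}
Take $n$ large and $c\in[1/2,1]$. We feed into \eqref{update} the prescribed gradients
\[
g_t=0\ \text{ if } n\mid t,\qquad g_t=c\ \text{ otherwise},
\]
and construct $f$ at the end. Implied constants depend only on $a,\epsilon,\beta_1,\beta_2,\beta_3$.

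\smallskip
1) \emph{The steps are almost periodic.} For $0\le k<n$, put $p_{i,k}=(1-\beta_i)\beta_i^k/(1-\beta_i^n)$. Then $\sum_kp_{i,k}=1$ and $p_{i,k}\le1/(1+\beta_i)$. At time $t=jn+k$ with $j\ge1$, the zero gradients have total weight
\[
p_{i,k}\,\frac{1-\beta_i^{jn}}{1-\beta_i^t}=p_{i,k}+O(\beta_2^{jn})
\]
in the $i$th average of \eqref{averages}. Since these weights stay away from $1$,
\begin{equation}\label{periodic}
u_{jn+k}=\omega_kN_k+O(\beta_2^{jn}),
\end{equation}
where
\[
\omega_k=\frac{ac}{c\sqrt{1-p_{2,k}}+\epsilon},\qquad
N_k=c^2(p_{1,k}-p_{3,k})-(1-c^2)(1-p_{1,k}).
\]

2) \emph{A choice of $c$ cancels the drift.} We have $\sum_k\omega_kN_k=c^2A-(1-c^2)B$, with
\[
A=\sum_k\omega_k(p_{1,k}-p_{3,k}),\qquad B=\sum_k\omega_k(1-p_{1,k}).
\]
As $\omega_k=\Theta(1)$, we get $B=\Theta(n)$ and $A=O(1)$.

The ratio $p_{1,k}/p_{3,k}$ decreases in $k$, and both sequences sum to $1$. Thus the partial sums $P_k=\sum_{l\le k}(p_{1,l}-p_{3,l})$ are nonnegative, and $P_{n-1}=0$. The sequence $\omega_k$ also decreases, so summation by parts gives
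\[
A=\sum_{k=0}^{n-2}(\omega_k-\omega_{k+1})P_k\ge(\omega_0-\omega_1)P_0=\Omega(1).
\]
The last estimate uses $p_{2,0}-p_{2,1}\ge(1-\beta_2)^2$ and $P_0\to\beta_3-\beta_1>0$ as $n\to\infty$.

For large $n$, the sum $\sum_k\omega_kN_k$ is therefore positive at $c=1$ and negative at $c=1/2$. By continuity it vanishes at some $c\in(1/2,1)$. Fix this $c$. Then $1-c^2=c^2A/B=\Theta(1/n)$.

\smallskip
3) \emph{Each period has an isolated lowest point.} With this choice, $N_0\to\beta_3-\beta_1$ and $N_{n-1}=-\Theta(1/n)$. The sequence $N_k$ changes sign only once, because
\[
N_k/\beta_1^k=p_{1,0}-c^2p_{3,0}(\beta_3/\beta_1)^k-(1-c^2)\beta_1^{-k}
\]
decreases in $k$. Hence $X_k=\sum_{l<k}\omega_lN_l$ rises from $X_0=0$ and then falls to $X_n=0$. For $0<k<n$ it follows that
\[
X_k\ge\min\{\omega_0N_0,\,-\omega_{n-1}N_{n-1}\}=\Omega(1/n).
\]
Choose $x_1$ so that $x_n=0$. For $t<n$, the gradients so far are constant, and
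\[
x_t=(n-t)\,\frac{ac(1-c^2)}{c+\epsilon}=\Omega(1/n).
\]
Summing \eqref{periodic} gives $x_{jn+k}=X_k+O(n\beta_2^n)$, uniformly in $j\ge1$ and $0\le k<n$. Since $n\beta_2^n=o(1/n)$, we can fix $n$ and $\delta>0$ such that the sequence $(x_t)$ is bounded and
\begin{equation}\label{separate}
|x_t|\le\delta\ \text{ if } n\mid t,\qquad x_t\ge2\delta\ \text{ otherwise}.
\end{equation}

4) \emph{The objective.} Let $f$ be even, with $f(0)=0$ and
\[
f'(x)=c\,\min\{1,\max\{0,x/\delta-1\}\}\qquad(x\ge0).
\]
It satisfies \textbf{Assumptions}~\ref{aconvex}--\ref{agrad}, with $f^*=0$, $L=c/\delta$ and $G=c$. By \eqref{separate}, $f'(x_t)=g_t$ for every $t$, so $(x_t)$ is the run of \HOME{} on $f$. Moreover, $f(x_t)=0$ if $n\mid t$, and $f(x_t)\ge f(2\delta)=c\delta/2$ otherwise. Therefore $E_{jn}\ge(1-1/n)\,c\delta/2$ for every $j\ge1$.
\end{proof}

\noindent\textbf{Lemma~\ref{energy}} (Energy Decreases)

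\begin{proof}
Suppose inductively that $H_1\ge\dots\ge H_t$, where $t<T$. Since $r_1=0$, we have $f(x_s)\le f(x_1)$, and hence $\|g_s\|_\infty\le G$, for all $s\le t$.

Put $e_t=(\hat M_t-g_t)-(\hat S_t-g_t^3)$. The cube is $3$-Lipschitz on $[-1,1]$. By Jensen's inequality, \eqref{weights} and $\beta_1<\beta_3$,
\[
\|e_t\|\le L\sum_{s\le t}\bigl(\lambda^{(1)}_{t,s}+3\lambda^{(3)}_{t,s}\bigr)\|x_s-x_t\|\le4Lr_t .
\]
The update \eqref{update} can be written as
\begin{equation}\label{identity}
(1-g_t^2)\,g_t=-\bigl(\sqrt{\hat V_t}+\epsilon\bigr)\frac{u_t}{\alpha_t}-e_t .
\end{equation}
Every coordinate of $1-g_t^2$ lies in $[1-G^2,1]$. Dividing by this vector and pairing with $u_t$ gives
\begin{equation}\label{inner}
\langle g_t,u_t\rangle\le-\frac{\epsilon}{\alpha_t}\|u_t\|^2+Kr_t\|u_t\| .
\end{equation}
Smoothness, $L\le K$ and $2r_t\|u_t\|\le r_t^2+\|u_t\|^2$ now yield
\begin{equation}\label{descent}
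f(x_{t+1})-f(x_t)\le-\Bigl(\frac{\epsilon}{\alpha_t}-K\Bigr)\|u_t\|^2+\frac K2r_t^2 .
\end{equation}
Minkowski's inequality in \textbf{Definition}~\ref{memory} gives $r_{t+1}\le\rho r_t+\|u_t\|/\sqrt{1-\rho}$. By convexity of the square,
\begin{equation}\label{radius}
r_{t+1}^2-r_t^2\le-(1-\rho)r_t^2+\frac{\|u_t\|^2}{(1-\rho)^2}.
\end{equation}
Add $K/(1-\rho)$ times \eqref{radius} to \eqref{descent}. \textbf{Assumption}~\ref{astep} gives $K+K/(1-\rho)^3\le\epsilon/(2\alpha_t)$, so
\begin{equation}\label{decrease}
H_{t+1}-H_t\le-\frac{\epsilon}{2\alpha_t}\|u_t\|^2-\frac K2r_t^2 .
\end{equation}
This completes the induction.

Since $H_T\ge0$ and $H_1=f(x_1)-f^*$, summing \eqref{decrease} bounds the first two terms of \eqref{sums}. The third is controlled by these two, because $\alpha_t\le\bar\alpha$ and \eqref{identity} gives
\[
\|g_t\|\le\frac{1+\epsilon}{1-G^2}\,\frac{\|u_t\|}{\alpha_t}+Kr_t .\qedhere
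\]
\end{proof}

\noindent\textbf{Theorem~\ref{convex}} (Corrected Convex Bound)

\begin{proof}
The letter $C$ denotes constants with the dependence stated in the theorem. This includes $C_0$, since $f(x_1)-f^*\le\frac L2\|x_1-x^*\|^2$.

\smallskip
1) \emph{The second and third moments contribute a summable error.} Rewrite \eqref{update} as
\begin{equation}\label{heavy}
\alpha_t\hat M_t=-\epsilon u_t+\xi_t,\qquad \xi_t=\alpha_t\hat S_t-\sqrt{\hat V_t}\,u_t .
\end{equation}
By \textbf{Lemma}~\ref{energy}, $\|g_s\|_\infty\le1$, so $\|g_s^3\|\le\|g_s\|^2$. Also, $\|\sqrt{\hat V_t}\,u_t\|\le\alpha_t\|\hat V_t\|_1+\|u_t\|^2/\alpha_t$. Using \eqref{weights} and $\alpha_t\le\alpha_s$ for $s\le t$, we obtain
\[
\|\xi_t\|\le\frac{\|u_t\|^2}{\alpha_t}+2\sum_{s\le t}\beta_2^{t-s}\alpha_s\|g_s\|^2 .
\]
Thus $\sum_{t<T}\|\xi_t\|\le2C_0/(1-\beta_2)$ by \eqref{sums}.

\smallskip
2) \emph{The distances telescope.} Let $y_t=x_t-x^*$ and $R=\max_{t\le T}\|y_t\|$. Smoothness and convexity at $x_s$ give
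\[
f(x_t)\le f(x_s)+\langle g_s,x_t-x_s\rangle+\tfrac L2\|x_t-x_s\|^2,\qquad
f^*\ge f(x_s)+\langle g_s,x^*-x_s\rangle .
\]
Subtract these and average with the weights $\lambda^{(1)}_{t,s}$ to get $f(x_t)-f^*\le\langle\hat M_t,y_t\rangle+\frac L2r_t^2$. Hence $H_t\le\langle\hat M_t,y_t\rangle+Cr_t^2$. Multiply by $\alpha_t\le\bar\alpha$, and use \eqref{heavy} and $y_{t+1}=y_t+u_t$:
\[
\alpha_tH_t\le\frac\epsilon2\bigl(\|y_t\|^2-\|y_{t+1}\|^2+\|u_t\|^2\bigr)+R\|\xi_t\|+Cr_t^2 .
\]
Sum over $t<m$. By \eqref{sums} and step 1, for every $1\le m\le T$,
\begin{equation}\label{telescope}
\frac\epsilon2\|y_m\|^2+\sum_{t<m}\alpha_tH_t\le C(1+R).
\end{equation}
Choosing $m$ with $\|y_m\|=R$ shows that $R\le C$. Choosing $m=T$ then shows that $\sum_{t<T}\alpha_tH_t\le C$.

\smallskip
3) \emph{The rate.} Let $m=\lceil T/2\rceil\le T-1$. Both $H_t$ and $\alpha_t$ are nonincreasing, so
\[
H_T\le\frac1T\sum_{t=1}^TH_t\le\frac1m\sum_{t=1}^mH_t\le\frac{C}{m\,\alpha_m}\le\frac{2C}{T\alpha_m}.
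\]
Since $0\le f(x_t)-f^*\le H_t$, this bounds the average gap and the final gap. It also bounds $E_T$, which is the absolute difference of these two nonnegative numbers. For both schedules in \textbf{Definition}~\ref{schedules}, $\alpha_m\ge a/3$.
\end{proof}

\noindent\textbf{Theorem~\ref{nonconvex}} (Corrected Nonconvex Bound)

\begin{proof}
By \textbf{Lemma}~\ref{energy}, $0\le f(x_T)-f^*\le H_T\le H_1=f(x_1)-f^*$, which gives the first assertion. The second follows from $\sum_{t<T}\alpha_t\|g_t\|^2\le C_0$.
\end{proof}

\noindent\textit{\textbf{Remark on the Sign of the Cubic Term}}: Suppose the numerator in \eqref{update} is $\hat M_t+\theta\hat S_t$, with $\theta=0$ (Adam) or $\theta=1$. Then \textbf{Assumption}~\ref{agrad} is unnecessary. Smoothness bounds $\|\nabla f\|$ on the initial sublevel set by $G=\sqrt{2L(f(x_1)-f^*)}$, and the factor in \eqref{identity} becomes $1+\theta g_t^2$, whose coordinates lie in $[1,1+G^2]$. Take $K=(1+3G^2)L$, and replace $\epsilon$ by $\epsilon/(1+G^2)$ in $\bar\alpha$, \eqref{inner}, \eqref{descent} and \eqref{decrease}. With $\sqrt{\hat V_t}\le G$ and $\|g_s^3\|\le G\|g_s\|^2$, the rest of the proofs of \textbf{Theorems}~\ref{convex} and~\ref{nonconvex} changes only in its constants.

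\end{document}
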